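# The Last Iterate of Adversarial Kelly Betting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Betting strategies minimize convex functions without a learning rate, but their regret bounds only control an average of the bets. We analyze the bets themselves, for convex functions on a Hilbert space with unbiased subgradients of norm at most one.

If a minimizer exists, the function values converge almost surely for data independent, sigmoid and second-order betting. For data independent betting, including the Krichevsky–Trofimov bettor, the almost sure rate is $T^{-1/2}$ up to logarithms.

In expectation there is a phase transition. Staking a share $\kappa<1$ of the estimated Kelly fraction gives worst-case error $T^{-\min\{1/2,\,2-2\kappa\}}$ up to logarithms, and $\kappa=1$ has no uniform rate. Moreover, no deterministic strategy that stays within a factor $O(T^p)$ of the Kelly oracle, with $p<1$, has the optimal exponent in expectation. The lower bounds allow the law of the noise to depend on the past.

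## 1 Introduction

Orabona and Pál [2015] give betting strategies whose wealth is at least $\exp(\theta_T^2/(aT))$ up to a polynomial factor, where $\theta_T$ is the sum of the outcomes. They replace $T$ by data dependent quantities, and they ask how small the constant in the exponent can be. Their intended application is convex optimization, through the duality between wealth and regret [McMahan and Orabona, 2014].

When the outcomes are stochastic negative subgradients, a regret bound shows that the average bet is nearly optimal. It gives no rate for the current bet, which is the point used in practice [Orabona and Tommasi, 2017]. The analysis of gradient descent does not apply directly, because the step size is proportional to a random wealth that can be exponentially large.

We write $\kappa=2/a$ and assume unbiased subgradients of norm at most one. Our results are the following.

- **The last iterate converges.** If a minimizer exists, the function values converge almost surely for each of the three strategies of Section 3. For the data independent strategy the error is $O(\ln^5T/\sqrt T)$, for every $\kappa\le1$ (Theorem 2 and Corollary 1).
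- **The critical constant is $a=8/3$.** For the data independent strategy with $\kappa<1$, the worst-case expected error is $T^{-\min\{1/2,2-2\kappa\}}$ up to logarithms. For $\kappa=1$ it does not tend to zero (Theorems 1 and 3).
- **Optimal betting and an optimal last iterate are incompatible.** Any deterministic strategy within a factor $O(T^p)$ of the Kelly oracle, $p\ge1/2$, has worst-case expected error $\Omega(T^{1/2-p}/\ln^3T)$ in some round between $T$ and $2T$ (Theorem 4). The minimax strategies have $p=1/2$.

We have not optimized the logarithms. We do not treat unknown or time-varying bounds on the outcomes, or coordinate-wise betting.

**Earlier work.** The strategy with $\kappa=1$ is the Krichevsky–Trofimov (KT) bettor of Orabona and Pál [2016]. The closest result to ours is by Orabona and Pál [2021]. For a modified method with damped gradients, they prove almost sure convergence, also for some nonconvex functions, and a rate $T^{-1/2+\xi}$ for a chosen $\xi>0$.

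One can also obtain a good final point by querying gradients at running averages [Cutkosky, 2019], or by shrinking the updates toward a known horizon [Defazio et al., 2023]. In those methods the query points are no longer the bets that have the regret guarantee. Peng et al. [2026] write the one-dimensional KT update as an anchored gradient step, in a study of the cost of an unknown horizon. We know of no earlier last-iterate upper bound for the unmodified bettors on general stochastic convex problems.

For stochastic gradient descent, see Shamir and Zhang [2013], Harvey et al. [2019] and Ou et al. [2026]. From the first we borrow the comparison with earlier iterates. From the second we borrow the idea of bounding the variance by the quantity under control.

## 2 Kelly Betting

Let $\mathcal H$ be a separable real Hilbert space. A bettor starts with wealth $L_0=\epsilon>0$. In round $t$ it bets $w_t=\beta_tL_{t-1}$, observes an outcome $g_t$ with $\|g_t\|\le1$, and reaches the wealth $L_t=L_{t-1}+\langle w_t,g_t\rangle$. Put $\theta_t=\sum_{i\le t}g_i$. When $\mathcal H=\mathbb R$, the *Kelly oracle* [after Kelly, 1956] multiplies its wealth by
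$$W_t^*=\max_{|\beta|\le1}\prod_{i\le t}(1+\beta g_i).$$

A *problem* consists of a continuous convex function $f$ with $f_*=\inf f>-\infty$, and of random outcomes adapted to a filtration $(\mathcal F_t)$ such that
$$\|g_t\|\le1,\qquad -\mathbb E[g_t\mid\mathcal F_{t-1}]\in\partial f(w_t).$$
Denote the error by $r_t=f(w_t)-f_*$, and put $A_t=\sum_{i\le t}r_i$. For every bounded $\mathcal F_{t-1}$-measurable $v$,
$$\mathbb E[\langle g_t,w_t-v\rangle\mid\mathcal F_{t-1}]\le f(v)-f(w_t).\tag{1}$$
In particular, for a fixed $u$ and $\Delta=f(u)-f_*$,
$$L_t-\langle u,\theta_t\rangle+A_t-t\Delta\quad\text{is a supermartingale starting at }\epsilon.\tag{2}$$
All these variables are bounded for fixed $t$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the parameter $\kappa$ below and may change between lines.

## 3 Algorithm

Define a clock $S_t=S_0+\sum_{i\le t}h_i$ and the vectors
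$$\lambda_t=\frac{\kappa\,\theta_{t-1}}{\max\{S_{t-1},\|\theta_{t-1}\|\}}.$$
We consider three strategies.

| Strategy | $h_t$ | $\beta_t$ | Parameters |
|---|---|---|---|
| plain | $1$ | $\lambda_t=\kappa\theta_{t-1}/t$ | $S_0=1$, $0<\kappa\le1$ |
| sigmoid | $\lVert g_t\rVert$ | $\tanh(\lVert\lambda_t\rVert)\,\lambda_t/\lVert\lambda_t\rVert$ | $S_0\ge1$, $0<\kappa\le1$ |
| second-order | $\lVert g_t\rVert^2$ | $\lambda_t$ | $S_0\ge1$, $0<\kappa\le1/2$ |

We set $\beta_t=0$ when $\lambda_t=0$. In all cases $\|g_t\|^2\le h_t\le1$.

In one dimension, the first two are the strategies of Sections 3.1 and 3.3 of Orabona and Pál [2015], with $a=2/\kappa$ and $G_t=1$. The third uses the normalization they call ideal, with a clipped fraction in the manner of Cutkosky and Orabona [2018].

Define
$$\Phi_t(v)=\langle v,\theta_t\rangle-\frac{S_t}{2\kappa}\|v\|^2,\qquad P_t=\max_{\|v\|\le\kappa}\Phi_t(v)=\Phi_t(\lambda_{t+1}).$$
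For the plain strategy let
$$d_t=\frac{\|\lambda_t\|^2}{2}\Big(\frac1{1-\|\lambda_t\|}-\frac1\kappa\Big)_+,$$
and for the other two let $d_t=0$. Thus $d_t=0$ if $\|\lambda_t\|\le1-\kappa$, and $d_t\le\|\lambda_t\|^2/2$ if $\|\lambda_t\|\le1/2$.

The next three lemmas hold for all three strategies and arbitrary outcomes. The first two are standard in form and are proved in Section 6.

**Lemma 1.** *For $\|v\|\le\kappa$,*
$$P_t-\Phi_t(v)\ge\frac{S_t}{2\kappa}\|v-\lambda_{t+1}\|^2.\tag{3}$$
*Moreover,*
$$\ln\frac{L_t}{L_{t-1}}\ge P_t-P_{t-1}-h_t\Big(\frac{2\kappa}{S_t}+d_t\Big),\tag{4}$$
$$L_t\ge\epsilon S_t^{-3}e^{P_t}.\tag{5}$$

**Lemma 2.** *Let $u\in\mathcal H$, $n\ge S_t$ and $\Lambda_n=\ln(en(1+\|u\|/\epsilon))$. Then*
$$\langle u,\theta_t\rangle\le\tfrac12L_t+R_n,\qquad R_n=C\|u\|\big(\sqrt{n\Lambda_n}+\Lambda_n\big).$$
*For the plain strategy one can take $R_n=C\|u\|\sqrt{n\Lambda_n}$.*

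The third lemma compares the bettor with one of its own past bets. It shows that the bettor behaves like gradient descent with a step size of order $L_{s-1}(\|\lambda_s\|^2+1/S_{s-1})$.

**Lemma 3.** *For $s\le t$, let $X_{s,t}=\sum_{i=s}^{t-1}\langle g_i,w_i-w_s\rangle$ and $\rho=L_{t-1}/L_{s-1}$. Then*
$$\frac{X_{s,t}}{L_{s-1}}\ge(\rho-1-\ln\rho)+\frac{S_{t-1}}{2\kappa}\|\lambda_t-\lambda_s\|^2-\sum_{i=s}^{t-1}h_i\Big(\frac{\|\lambda_s\|^2}\kappa+\frac{2\kappa}{S_i}+d_i\Big).$$

*Proof.* Put $G=\theta_{t-1}-\theta_{s-1}$ and $h=S_{t-1}-S_{s-1}$. By the definition of the wealth,
$$X_{s,t}=L_{s-1}\big(\rho-1-\langle\beta_s,G\rangle\big).\tag{6}$$
Summing (4) gives $\ln\rho\ge P_{t-1}-P_{s-1}-\sum_{i=s}^{t-1}h_i(2\kappa/S_i+d_i)$. By (3) and $P_{s-1}=\Phi_{s-1}(\lambda_s)$,
$$P_{t-1}-P_{s-1}\ge\frac{S_{t-1}}{2\kappa}\|\lambda_t-\lambda_s\|^2+\langle\lambda_s,G\rangle-\frac{h\|\lambda_s\|^2}{2\kappa}.$$
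It remains to replace $\lambda_s$ by $\beta_s$ in the inner product. They differ only for the sigmoid strategy, where $\|G\|\le h$ and $\|\lambda_s-\beta_s\|\le\|\lambda_s\|^3/3\le\|\lambda_s\|^2/(2\kappa)$. □

### 3.1 Data independent bound

**Theorem 1.** *Run the plain strategy with $\kappa<1$ on any problem. Let $\gamma=\min\{1/2,2-2\kappa\}$. Let $j=2$ if $\kappa<3/4$, and $j=4$ otherwise. For every $T\ge1$ and $u\in\mathcal H$,*
$$\mathbb Ef(w_T)-f_*\le C\Lambda^j\Big(\Delta+\frac{\epsilon+\|u\|\sqrt\Lambda}{T^\gamma}\Big),$$
*where $\Delta=f(u)-f_*$ and $\Lambda=\ln\big(eT(1+(\|u\|+\Delta)/\epsilon)\big)$.*

*Proof.* Denote the expression in large parentheses by $\mathcal E$. Put $D=\|u\|+\Delta$ and $M_t=(\epsilon+\|u\|\sqrt\Lambda)\sqrt t+t\Delta$. By (2) and Lemma 2,
$$\mathbb E[L_t+A_t]\le CM_t\le CT\mathcal E\qquad(1\le t\le T).\tag{7}$$

*The expected step size.* We need to bound $\mathbb E[L_t\|\theta_t\|^2]$. Let $b_t=\sqrt{B(t+1)\Lambda}$. Since $P_t=\kappa\|\theta_t\|^2/(2(t+1))$, by (5) we can choose $B=B(\kappa)$ such that
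$$t<T\ \text{ and }\ \|\theta_t\|>b_t\quad\Longrightarrow\quad L_t\ge3DT^2/\kappa.\tag{8}$$
Define $q_t=(\|\theta_t\|-b_t)_+$ and $z_t=\mathbb E[L_tq_t^2]$.

Fix $t\le T$. Write $q=q_{t-1}$ and $x=\langle\theta_{t-1},g_t\rangle/\|\theta_{t-1}\|$, with $x=0$ if $\theta_{t-1}=0$. The number $q_t$ is at most the distance from $\theta_t$ to the projection of $\theta_{t-1}$ on the ball of radius $b_{t-1}$. Hence $q_t^2\le q^2+2qx+1$. Multiplying by $L_t=L_{t-1}(1+\|\beta_t\|x)$ gives
$$L_tq_t^2\le L_{t-1}\big(q^2+2\|\beta_t\|q\big)+L_{t-1}\big(2q+\|\beta_t\|q^2\big)x+L_t.\tag{9}$$

If $q=0$, only the last term remains. Suppose $q>0$, so that $\|\beta_t\|=\kappa(q+b_{t-1})/t$. By (1) with $v=u$,
$$L_{t-1}\|\beta_t\|\,\mathbb E[x\mid\mathcal F_{t-1}]=\mathbb E[\langle g_t,w_t\rangle\mid\mathcal F_{t-1}]\le D.$$
By (8), the middle term of (9) therefore has conditional mean at most
$$D\big(2q/\|\beta_t\|+q^2\big)\le D(2t/\kappa+t^2)\le L_{t-1}.$$
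Also, for any $\xi\in(0,1]$,
$$2\|\beta_t\|q\le\frac{2\kappa+\xi}{t}q^2+\frac{B\Lambda}{\xi}.$$
Hence $z_t\le(1+(2\kappa+\xi)/t)z_{t-1}+C\Lambda M_t/\xi$. Since $z_0=0$,
$$z_t\le\frac{C\Lambda}\xi\sum_{i=1}^T\Big(\frac Ti\Big)^{2\kappa+\xi}M_i.$$

If $\kappa<3/4$, take $\xi=3/4-\kappa$. The exponent is then below $3/2$, and the sum is at most $CT^2\mathcal E$. If $3/4\le\kappa<1$, take $\xi=1/\Lambda$. Then $T^\xi\le e$, $\sum_{i\le T}i^{1/2-2\kappa}\le\Lambda$ and $\sum_{i\le T}i^{1-2\kappa}\le CT^{2-2\kappa}$, so the sum is at most $C\Lambda T^2\mathcal E$. In both cases, using $\|\theta_t\|^2\le2q_t^2+2b_t^2$ and (7),
$$\mathbb E\big[L_t(\|\theta_t\|^2+T)\big]\le C\Lambda^{j-1}T^2\mathcal E\qquad(t<T).\tag{10}$$

*Comparison with a recent bet.* Let $k_0=\lfloor(1-\kappa)T/8\rfloor$. If $k_0=0$, then $T\le C$ and (7) proves the theorem. Otherwise take $1\le k\le k_0$ and $s=T-k+1\ge T/2$. We claim that
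$$-X_{s,T+1}\le CkL_{s-1}\big(\|\lambda_s\|^2+1/T\big).$$
If $\|\lambda_s\|\le(1-\kappa)/2$, then $\|\lambda_i\|\le\|\lambda_s\|+k/s\le1-\kappa$ for $s\le i\le T$. So $d_i=0$, and Lemma 3 gives the claim. If $\|\lambda_s\|>(1-\kappa)/2$, the claim follows from $-X_{s,T+1}\le(k+1)L_{s-1}$, a consequence of (6).

By (1) and (10), we obtain $\sum_{t=s}^T\mathbb E[r_t-r_s]\le k\Gamma$ with $\Gamma=C\Lambda^{j-1}\mathcal E$.

*The last iterate.* We finish with the recursion of Shamir and Zhang [2013]. Let $a_k$ be the average of $\mathbb Er_t$ over the last $k$ rounds. We have shown that $\mathbb Er_{T-k+1}\ge a_k-\Gamma$. For $k\ge2$ this gives $a_{k-1}\le a_k+\Gamma/(k-1)$. Hence $\mathbb Er_T=a_1\le a_{k_0}+\Gamma\Lambda$, and $a_{k_0}\le C\mathcal E$ by (7). □

### 3.2 Data dependent bound

The next bound is stated in terms of the clock. It covers all three strategies, including the KT bettor, and holds over a whole range of rounds at once.

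**Theorem 2.** *Run any of the three strategies on a problem with a minimizer $u$. Let $N\ge2S_0$, $\delta\in(0,1)$ and $\Lambda=\ln\big(eN(1+\|u\|/\epsilon)/\delta\big)$. With probability at least $1-\delta$, every round $t$ with $N\le S_{t-1}\le2N$ satisfies*
$$f(w_t)-f_*\le\frac{C\Lambda^3}{\delta}\cdot\frac{\epsilon+\|u\|\sqrt{N\Lambda}}{N}.$$

*Proof.* Stop the supermartingale (2) when $S_t$ first exceeds $2N$, and add $R_{3N}$. By Lemma 2 the result is at least $L_t/2+A_t$. Put $M=4(\epsilon+R_{3N})/\delta$. The maximal inequality for nonnegative supermartingales shows that, with probability at least $1-\delta/2$,
$$L_t+A_t\le M\quad\text{whenever }S_{t-1}\le2N.\tag{11}$$
If $N\le C_0\Lambda$, the bound $r_t\le A_t\le M$ proves the theorem. So we assume $N>C_0\Lambda$, for a sufficiently large $C_0=C_0(\kappa)\ge4$.

*A local inequality.* Call round $t$ *regular* if $N/2\le S_{t-1}\le2N$ and $L_{t-1}\le M$. This event belongs to $\mathcal F_{t-1}$. In a regular round $L_t\le2M$ and $S_t\le3N$. By (5), and by (3) with $v=0$,
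$$\max\{\|\lambda_t\|^2,\|\lambda_{t+1}\|^2\}\le C\Lambda/N\le1/4.$$

Suppose that $s<t$ and that rounds $s,\dots,t-1$ are regular. The map from $\lambda_t$ to $\beta_t$ is 1-Lipschitz and fixes the origin, so
$$\|w_t-w_s\|\le|L_{t-1}-L_{s-1}|\,\|\lambda_t\|+L_{s-1}\|\lambda_t-\lambda_s\|.$$
With $\rho$ as in Lemma 3, we have $(\rho-1)^2\le2\max\{1,\rho\}(\rho-1-\ln\rho)$. Therefore
$$\|w_t-w_s\|^2\le\frac{C\Lambda M}N\,L_{s-1}\Big(\rho-1-\ln\rho+\frac{S_{t-1}}{2\kappa}\|\lambda_t-\lambda_s\|^2\Big).$$
Set $\eta=C\Lambda M/N$ with $C\ge4$ large enough. Lemma 3 now gives
$$\frac{\|w_t-w_s\|^2}\eta\le X_{s,t}+\eta(S_{t-1}-S_{s-1}).\tag{12}$$

*Excursions.* For $s<t$, call $[s,t]$ a *$y$-excursion* if rounds $s,\dots,t$ are regular, $r_s\le y$, and $r_i>y$ for $s<i\le t$. Its *duration* is $S_t-S_{s-1}$, and its *area* is $\sum_{i=s+1}^t(r_i-y)$.

Let $\ell=4\Lambda$, $K_m=2N\cdot2^{-m}$ and $y_m=\eta+64\eta\ell m$. Let $J$ be the largest integer with $K_J\ge\ell$, so that $J+1\le\log_2N$. By Lemma 4 in Section 6, the following holds outside an event of probability $(J+1)Ne^{-\ell}\le\delta/2$:
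$$\text{for }m\le J,\text{ every }y_m\text{-excursion of duration at most }K_m\text{ has area at most }16\eta\ell K_m.\tag{13}$$

Assume (11) and (13). We may also assume that the clock reaches $N$. At least $N/4$ rounds $i$ then have $N/2\le S_{i-1}<N$. One of them, say $s_0$, satisfies $r_{s_0}\le4M/N\le y_0$.

We show by induction on $m\le J$ that every $y_m$-excursion starting at or after $s_0$ has duration at most $K_m$. For $m=0$ this follows from regularity.

Let $[s,t]$ be a $y_{m+1}$-excursion with $s\ge s_0$. Let $s'\in[s_0,s]$ be the last round with $r_{s'}\le y_m$. Then $[s',t]$ is a $y_m$-excursion, so its area is at most $16\eta\ell K_m$. Each round in $(s,t]$ contributes more than $64\eta\ell$ to this area. Thus $t-s\le K_m/4$, and $[s,t]$ has duration at most $K_m/4+1\le K_{m+1}$. This completes the induction.

Finally, let $N\le S_{t-1}\le2N$. If $r_t>y_J$, then $t$ ends a $y_J$-excursion starting at or after $s_0$. Since $K_J<2\ell$, in all cases
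$$r_t\le y_J+16\eta\ell K_J\le C\eta\Lambda^2.$$
Substituting the values of $\eta$ and $M$ completes the proof. □

**Corollary 1.** *For each of the three strategies and every problem with a minimizer, $f(w_t)\to f_*$ almost surely. More precisely, almost surely one of the following holds:*

- *$S_t\to\infty$ and $r_t=O(\ln^5S_t/\sqrt{S_t})$;*
- *$S_t$ is bounded and $\sum_tr_t<\infty$.*

*For the plain strategy, $r_t=O(\ln^5t/\sqrt t)$ almost surely.*

*Proof.* For the first case, apply Theorem 2 with $N=2^m$ and $\delta=m^{-3/2}$, and use the Borel–Cantelli lemma. For the second, let $\delta\to0$ in (11), for each integer $N\ge2S_0$. □

## 4 Lower Bounds on the Error of Betting Strategies

Consider the problems with a minimizer of norm at most $\epsilon$. No method has worst-case expected error $o(\epsilon/\sqrt T)$ on this class [Nemirovski and Yudin, 1983]. So the exponent in Theorem 1 is optimal for $\kappa\le3/4$. We now show that it is also exact for larger $\kappa$.

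We use $\mathcal H=\mathbb R$ and $f(w)=\alpha(|w|-R)_+$ with $0<\alpha\le1/2$. While $|w_t|\le R$, the adversary either *tosses*, returning a fair sign, or *waits*, returning $0$. When $|w_t|>R$, it returns a sign with mean $-\alpha\operatorname{sign}(w_t)$. Every rule for choosing between tossing and waiting defines a problem with minimizer $0$.

**Theorem 3.** *Consider the plain strategy with $3/4<\kappa\le1$. For every sufficiently large $T$ there is a problem on $\mathbb R$ with minimizer $0$ such that*
$$\mathbb Ef(w_T)-f_*\ge c\,\epsilon\,T^{2\kappa-2}.$$

*Proof.* By scaling, let $\epsilon=1$. Take $\alpha=1/2$. Let $\mathbb Q$ be the law that follows the same rule for tossing and waiting, but gives every toss the conditional mean $\beta_t$. A path of length $t$ along which all bets lie in $[-R,R]$ satisfies
$$\mathbb P(\text{path})=\mathbb Q(\text{path})/L_t.\tag{14}$$

*Growth under $\mathbb Q$.* Suppose first that every round is a toss. Then $\theta_t$ is a form of the elephant random walk [Schütz and Trimper, 2004], and we use its usual martingale [Bercu, 2018].

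Let $\pi_t=\prod_{i\le t}(1+\kappa/i)$, which is of order $t^\kappa$. The martingale $\theta_t/\pi_t$ has increments of variance at most $\pi_t^{-2}$. So it converges almost surely and in $L^2$. Its limit is symmetric and has positive variance. Hence there are positive constants $a_1,a_2,t_0,p_0$ such that, with $\mathbb Q$-probability at least $p_0$,
$$a_1t^\kappa\le\theta_t\le a_2t^\kappa\quad\text{for all }t\ge t_0.$$
On this event, after increasing $t_0$, there are positive constants $a_3,a_4$ with
$$a_3t^{2\kappa-1}\le\ln w_{t+1}\le a_4t^{2\kappa-1}\qquad(t\ge t_0).$$
The lower bound follows from (5). The upper bound follows from
$$\ln L_t\le\kappa\sum_{i\le t}\frac{\theta_{i-1}g_i}i\le\frac\kappa2\Big(\frac{\theta_t^2}t+\sum_{i<t}\frac{\theta_i^2}{i(i+1)}\Big).$$

*First phase.* Set $R=6\exp(a_3\lfloor T/4\rfloor^{2\kappa-1})$. The adversary tosses until the first round $\tau$ with $|w_{\tau+1}|\ge R/6$, but for at most $\lfloor T/4\rfloor$ rounds. A toss multiplies a positive bet by at most $4$. So, for large $T$, with $\mathbb Q$-probability at least $p_0$,
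$$cT\le\tau\le T/4,\qquad\theta_\tau\ge cT^\kappa,\qquad R/6\le w_{\tau+1}<R.\tag{15}$$
If (15) fails, the adversary waits from then on whenever it can.

*Second phase.* Assume (15), and put
$$b=\frac{\kappa\theta_\tau}{2T},\qquad k=\lfloor bT\rfloor,\qquad s=T-k.$$
Then $cT^{\kappa-1}\le b\le1/8$ and $k\le\theta_\tau/2$. The adversary waits in rounds $\tau+1,\dots,s-1$, during which the bets decrease. Whatever happens next, for $s\le t\le T$ we have
$$\theta_\tau/2\le\theta_{t-1}\le3\theta_\tau/2,\qquad b\le\beta_t\le4b.$$

Define $V_t=\kappa\theta_{t-1}L_{t-1}/s$, so that $w_t=(s/t)V_t$ and $cR\le V_s<R$. Waiting leaves $V_t$ unchanged. For large $T$, a toss multiplies it by at most $(1+4b)(1+2/\theta_\tau)\le(1+b)^5$.

In rounds $s,\dots,T-8$, the adversary tosses while $V_t<R(1+b)^{-5}$ and waits afterwards. This keeps $V_t<R$.

Under $\mathbb Q$, a toss changes $\ln L_t$ by at most $8b$ in absolute value, with conditional mean at least $b^2/2$. A constant increase of $\ln L_t$ is enough to reach the threshold, while $kb^2\ge cT^{3\kappa-2}\to\infty$. Apply Chebyshev's inequality to the process that keeps tossing. With conditional $\mathbb Q$-probability at least $1/2$, we get
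$$R(1+b)^{-5}\le V_{T-7}<R.\tag{16}$$

*Last seven rounds.* The adversary tosses in rounds $T-7,\dots,T-1$. Under $\mathbb P$, all seven outcomes are $+1$ with conditional probability at least $4^{-7}$. Given (16), this leads to
$$w_T\ge R(1+b)^2(1-b)\ge R(1+b/2),$$
so $f(w_T)\ge Rb/4$. Also, $L_{T-8}=w_{T-7}/\beta_{T-7}\le R/b$. By (14),
$$\mathbb Ef(w_T)\ge4^{-7}\,\mathbb E_{\mathbb Q}\Big[\frac bR\cdot\frac{Rb}4\,;\ (15)\text{ and }(16)\Big]\ge cT^{2\kappa-2}.\qquad\square$$

The error comes from very rare paths with very large wealth, so there is no conflict with Corollary 1. For these $\kappa$, the factor $1/\delta$ in Theorem 2 cannot be replaced by a smaller power of $1/\delta$, because integrating over $\delta$ would contradict Theorem 3.

In higher dimension, the law of $g_t$ in this example can be made a function of $w_t$ alone. Work in $\mathbb R\times\mathbb R^{3T}$, and multiply $f$ and the outcomes by $1-\xi$. To an original outcome $o\in\{-1,0,1\}$ in round $t$, add the basis vector $e_{t,o}$ times $\pm\xi$, with a fair sign. Since $w_t$ is a positive multiple of $\theta_{t-1}$, its support records the history. The proof uses finitely many paths, whose bets lie strictly inside $(-R,R)$ up to round $T-7$. By continuity, the bound persists for small $\xi$.

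A similar obstruction applies to every deterministic strategy that follows the Kelly oracle closely.

**Theorem 4.** *Let $p\ge1/2$ and $K>0$. Suppose a deterministic strategy on $\mathbb R$ satisfies $L_t\ge\epsilon W_t^*/(Kt^p)$ for all $t\ge1$ and all outcomes in $\{-1,0,1\}$. For every sufficiently large $T$, there are a problem with minimizer $0$ and a round $t\in(T,2T]$ such that*
$$\mathbb Ef(w_t)-f_*\ge c\,\epsilon\,\frac{T^{1/2-p}}{\ln^3T},$$
*where $c$ depends only on $p$ and $K$.*

*Proof.* Let $\epsilon=1$, $k=\lceil64p\ln T\rceil$, $H=e^{T/100}$, $R=15H$ and $\alpha=1/k$.

Let $M_t$ be the average of $\prod_{i\le t}(1+\beta g_i)$ over $\beta\in[1/4,1/2]$. After $n\ge1$ tosses, the logarithm of this product has second derivative at most $-n/4$ in $\beta$. Comparison with a Gaussian integral gives
$$W_t^*\ge c\sqrt n\,M_t.\tag{17}$$

The adversary tosses until $M_t\ge H$, then waits through round $T$. It tosses again in rounds $T+1,\dots,T+k$.

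Let $\mathbb Q$ draw $\beta$ uniformly from $[1/4,1/2]$ and then make independent tosses with mean $\beta$. Its density with respect to fair tosses is $M_t$. Each toss multiplies $M_t$ by a number in $[1/2,3/2]$, and under $\mathbb Q$ it increases $\ln M_t$ by at least $1/32$ in conditional mean.

Put $H'=C_1kT^{p-1/2}H$, for a large constant $C_1$. By Chebyshev's inequality, with $\mathbb Q$-probability tending to one, $M_t$ reaches $H$ by round $T$ and first reaches $H'$ in a round $\sigma\in(T,T+k]$. Reaching $H$ takes at least $T/50$ tosses. Also, $L_t/M_t$ is a nonnegative $\mathbb Q$-martingale, so it stays below $10$ with probability at least $9/10$.

Assume all these events. The wealth stays positive for both signs, so $|w_t|\le L_{t-1}$. Hence $|w_t|<R$ for $t\le T$, and $L_T<R$. On the other hand, the hypothesis and (17) give
$$L_\sigma\ge cT^{1/2-p}H'>(2k+1)R.$$
So some $t\in(T,\sigma]$ has $|w_t|\ge2R$.

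It follows that, for one fixed $t\in(T,T+k]$, the event
$$\{|w_i|<R\text{ for all }i\le T,\quad|w_t|\ge2R,\quad M_{t-1}<H'\}$$
has $\mathbb Q$-probability at least $1/(2k)$. On its paths, at most $k$ tosses are biased under $\mathbb P$. Its $\mathbb P$-probability is therefore at least $(1-1/k)^k/(2kH')\ge1/(8kH')$. On this event $f(w_t)\ge R/k$, which proves the bound. □

The universal portfolio of Cover and Ordentlich [1996] attains $p=1/2$, and no strategy does better [Ordentlich and Cover, 1998]. By Theorem 4, such strategies have no uniform polynomial rate for the expected error of the last iterate. The rate $T^{-1/2}$ requires $p\ge1$, which is twice the minimax regret in log-wealth.

Finally, the clock in Theorem 2 cannot be replaced by the number of rounds, even without noise. A related slowdown is known for AdaGrad [Preobrazhenskaia et al., 2026].

**Theorem 5.** *For the sigmoid and second-order strategies and every $T\ge3$, there is a noiseless problem on $\mathbb R$, with a minimizer in $[0,\epsilon]$, such that $f(w_T)-f_*\ge\kappa\epsilon/(12S_0)$.*

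*Proof.* Let $g_t=\alpha=1/(2T)$ for $t\le T-2$, and let $g_{T-1}=-1$. Then $0=w_1<\dots<w_{T-1}=:v$. The fractions are at most $1/2$, so $v\le\epsilon e^{1/4}/2\le\epsilon$. The outcomes are exact negative subgradients of
$$f(w)=\max\{-w,\ -\alpha w,\ w-(1+\alpha)v\},$$
whose minimizer is $v$.

Now $\theta_{T-1}\le-1/2$, $S_{T-1}\le5S_0/2$ and $L_{T-1}\ge\epsilon/2$. So $\lambda_T\le-\kappa/(5S_0)$ and $w_T\le-\kappa\epsilon/(12S_0)$. The result follows from $f(w_T)-f_*\ge|w_T|$. □

## 5 Applications

### 5.1 Online and Stochastic Convex Optimization

By Lemma 2, all three strategies satisfy
$$\sum_{t\le T}\langle g_t,u-w_t\rangle\le\epsilon+R_{S_T}$$
for every $u$ and every sequence of outcomes of norm at most one.

Take the plain strategy with $\kappa<3/4$, which includes the choice $a>3.44$ of Orabona and Pál [2015]. It has regret $O(\sqrt{T\ln T})$ against each fixed $u$. On a stochastic problem with a minimizer, the same bets have expected error $O(\ln^{5/2}T/\sqrt T)$, and their function values converge almost surely. Neither the horizon nor the distance to a minimizer is needed.

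If $\mathcal H$ is finite-dimensional and the minimizer $u$ is unique, the sublevel sets of $f$ are compact. Corollary 1 then gives $w_t\to u$ almost surely for all three strategies.

### 5.2 Learning in Hilbert Spaces

Let $\mathcal H$ be a separable reproducing kernel Hilbert space whose kernel is bounded by one. Let $f$ be the risk, assumed finite, of a nonnegative convex 1-Lipschitz loss. Use one fresh sample per round. A minimizer need not exist.

Suppose that, for some $B>0$ and $\zeta\in(0,1]$,
$$\inf_u\{f(u)-f_*+\mu\|u\|^2\}\le B\mu^\zeta\qquad\text{for all }\mu\in(0,1].$$
Apply Theorem 1 with $\kappa<3/4$ to a near-optimal $u$ for $\mu=T^{-1/(1+\zeta)}$. This gives
$$\mathbb Ef(w_T)-f_*=O\big(T^{-\zeta/(1+\zeta)}\ln^{5/2}T\big).$$
So the current predictor adapts to the unknown $\zeta$ in one pass, without validation. Orabona [2014] obtained adaptation of this kind for an averaged predictor.

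## 6 Proofs

*Proof of Lemma 1.* The optimality of $\lambda_{t+1}$ gives $\langle\nabla\Phi_t(\lambda_{t+1}),v-\lambda_{t+1}\rangle\le0$. Expanding the quadratic $\Phi_t$ proves (3).

Put $y=g_t-h_t\lambda_t/\kappa$, so that $\|y\|\le2\sqrt{h_t}$. The optimality of $\lambda_t$ for $\Phi_{t-1}$ gives, for $\|v\|\le\kappa$,
$$\Phi_t(v)-\Phi_t(\lambda_t)\le\langle y,v-\lambda_t\rangle-\frac{S_t}{2\kappa}\|v-\lambda_t\|^2\le\frac{2\kappa h_t}{S_t}.$$
Moreover, $\Phi_t(\lambda_t)-P_{t-1}=\langle\lambda_t,g_t\rangle-h_t\|\lambda_t\|^2/(2\kappa)$. So (4) follows from
$$\ln(1+\langle\beta_t,g_t\rangle)\ge\langle\lambda_t,g_t\rangle-h_t\Big(\frac{\|\lambda_t\|^2}{2\kappa}+d_t\Big).$$
For the plain and second-order strategies, this is a consequence of $\ln(1+x)\ge x-x^2/(2(1-|x|))$ for $|x|<1$. For the sigmoid strategy with $\lambda_t\ne0$, put $z=\|\lambda_t\|$ and $x=\langle\lambda_t,g_t\rangle/z$. By concavity,
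$$\ln(1+x\tanh z)\ge|x|\ln\big(1+\operatorname{sign}(x)\tanh z\big)=xz-|x|\ln\cosh z\ge xz-h_tz^2/2.$$

For the sigmoid and second-order strategies, (5) follows by summing (4), because $\sum_{i\le t}h_i/S_i\le\ln S_t$.

For the plain strategy with $\kappa=1$, Orabona and Pál [2016] prove, in any Hilbert space and for $t\ge1$, that
$$L_t\ge\frac{\epsilon}{e\sqrt{\pi t}}\exp\Big(\frac{\|\theta_t\|^2}{2t}\Big).$$
Since $1+\kappa x\ge(1+x)^\kappa$ and $e\sqrt{\pi t}\le(t+1)^3$, inequality (5) follows for every $\kappa\le1$. □

*Proof of Lemma 2.* Evaluating the maximum gives $P_t\ge\frac\kappa2\min\{\|\theta_t\|^2/S_t,\|\theta_t\|\}$. So
$$\|\theta_t\|\le\sqrt{2nP_t/\kappa}+2P_t/\kappa.$$
If $P_t\le2\ln\big(8n^4(1+\|u\|/(\kappa\epsilon))\big)$, then $\|u\|\|\theta_t\|\le R_n$. Otherwise $P_t\ge1$, and by (5),
$$\|u\|\|\theta_t\|\le\frac{4n\|u\|}\kappa e^{P_t/2}\le\frac\epsilon{2n^3}e^{P_t}\le\frac{L_t}2.$$
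For the plain strategy, use also $\|\theta_t\|\le n$ and $\min\{n,\Lambda_n\}\le\sqrt{n\Lambda_n}$. □

The last lemma controls the excursions in Theorem 2. A data dependent clock allows arbitrarily many regular rounds, so a union bound with equal weights over starting rounds would fail. We instead charge each excursion for the clock time it uses.

**Lemma 4.** *In the setting of the proof of Theorem 2, fix $y\ge0$ and $K\ge\ell\ge1$. The probability that some $y$-excursion has duration at most $K$ and area greater than $a=16\eta\ell K$ is at most $Ne^{-\ell}$.*

*Proof.* Fix $s$. Let $B_s\in\mathcal F_{s-1}$ be the event that round $s$ is regular and $r_s\le y$. On $B_s$ define $Y_{s-1}=0$ and
$$Y_t=\sum_{i=s}^t\big(\langle g_i,w_i-w_s\rangle+\eta h_i+r_i-r_s\big).$$
Let $\sigma_s$ be the first $t\ge s$ such that $Y_t>a$, or $r_{t+1}\le y$, or round $t+1$ is not regular. This is a stopping time, possibly infinite. For $s\le t\le\sigma_s$, inequality (12) gives
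$$Y_t\ge\frac{\|w_{t+1}-w_s\|^2}\eta+\sum_{i=s+1}^t(r_i-y)\ge0.\tag{18}$$
In the same range, $\|w_t-w_s\|^2\le\eta Y_{t-1}\le\eta a$.

Put $\nu=2\ell/a$ and $x_t=\nu\langle g_t,w_t-w_s\rangle$. For $s\le t\le\sigma_s$,
$$x_t^2\le\frac{\ell h_t}{4K}\le\frac14,\qquad\nu\eta\le\frac\ell{4K}.$$
Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, inequality (1) gives $\mathbb E[e^{x_t-x_t^2}\mid\mathcal F_{t-1}]\le e^{-\nu(r_t-r_s)}$. Hence
$$Z_t=\exp\Big(\nu Y_t-\frac\ell{2K}(S_t-S_{s-1})\Big),$$
stopped at $\sigma_s$, is a nonnegative supermartingale on $B_s$ starting at $1$. Its limit $Z$ satisfies $\mathbb E[Z-1;B_s]\le0$.

Let $D_s=S_{\sigma_s}-S_{s-1}$, taking the limit if $\sigma_s=\infty$. By (18), $Z-1\ge-D_s/2$.

Let $F_s$ be the event that an excursion as in the statement starts at $s$. On $F_s$, by (18), the process stops within that excursion with $Y_{\sigma_s}>a$. So $Z\ge e^{2\ell-\ell/2}$ on $F_s$. Therefore
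$$(e^{3\ell/2}-1)\,\mathbb P(F_s)\le\tfrac12\mathbb E[D_s;B_s].$$

As $s$ ranges over the rounds for which $B_s$ holds, the intervals $[s,\sigma_s]$ are disjoint and consist of regular rounds. Thus $\sum_sD_s\mathbf 1_{B_s}\le2N$. Summing over $s$ and using $e^{3\ell/2}-1\ge e^\ell$ proves the lemma. □

## References

B. Bercu. A martingale approach for the elephant random walk. *J. Phys. A*, 51, 2018.

T. M. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Trans. Inform. Theory*, 42(2), 1996.

A. Cutkosky. Anytime online-to-batch, optimism and acceleration. In *ICML*, 2019.

A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*, 2018.

A. Defazio, A. Cutkosky, H. Mehta, and K. Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831, 2023.

N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. In *COLT*, 2019.

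J. L. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 35, 1956.

H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. In *COLT*, 2014.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

F. Orabona. Simultaneous model selection and optimization through parameter-free stochastic learning. In *NIPS*, 2014.

F. Orabona and D. Pál. Adversarial Kelly betting. Manuscript, October 2015.

F. Orabona and D. Pál. Coin betting and parameter-free online learning. In *NIPS*, 2016.

F. Orabona and D. Pál. Parameter-free stochastic optimization of variationally coherent functions. arXiv:2102.00236, 2021.

F. Orabona and T. Tommasi. Training deep networks without learning rates through coin betting. In *NIPS*, 2017.

E. Ordentlich and T. M. Cover. The cost of achieving the best portfolio in hindsight. *Math. Oper. Res.*, 23(4), 1998.

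W. Ou, A. Paudice, and X. Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151, 2026.

Y. Peng, Z. Tang, and W. Jia. The cost of an unknown horizon for the last iterate of clipped SGD under heavy-tailed noise. arXiv:2610.33381, 2026.

M. Preobrazhenskaia, M. Sidorov, I. Preobrazhenskii, and E. Gorbunov. Last iterate convergence of AdaGrad-Norm for convex non-smooth optimization. Preprint, 2026.

G. M. Schütz and S. Trimper. Elephants can always remember: Exact long-range memory effects in a non-Markovian random walk. *Phys. Rev. E*, 70, 2004.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *ICML*, 2013.
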